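# Beating the Macro-table Is Equivalent to Solving All Total Search Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A macro-table solves every solvable problem of a serially decomposable domain with $n$ features in at most $n$ times the diameter of the domain. We ask whether a speedup learner with unlimited learning time can output an efficient problem solver that does better. We show that the factor $n$ can be lowered to $n^{1-\gamma}$ for some $\gamma>0$ if and only if it can be lowered to 1, and that this happens if and only if all total search problems, factoring among them, have polynomial-size circuits. The equivalence holds even for reversible domains. With $n^{1/2-\gamma}$ in place of $n^{1-\gamma}$, it holds for totally decomposable domains, whose features do not interact at all. We also characterize when the factor can be made $o(n)$. Finally, under a stronger cryptographic assumption, we prove a polynomial lower bound for permutation puzzles.

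## Introduction

In the model of unsupervised speedup learning of [Tadepalli 1992], a learner receives a domain theory and some unsolved problems. It may compute for as long as it likes, but it must use polynomial space and output a polynomial-time problem solver. Tadepalli shows that serially decomposable domains can be learned in this model by building a macro-table. He also observes that the resulting solutions have length at most $nd$, where $n$ is the number of features and $d$ is the diameter.

This paper asks whether that factor of $n$ is a defect of macro-tables or the price of efficient problem solving. We say that a problem solver has *stretch* $\sigma$ if its solutions have length at most $\sigma d$. The model allows the learner to output any efficient program, and gives it time to examine the whole state space first. One might therefore expect a stretch far below $n$.

The NP-hardness of optimal problem solving does not settle the matter. A solver of stretch 1 need not find optimal solutions, and the solutions it must find are known to exist. We show that the question is instead governed by *total* search problems, in which every instance has an efficiently checkable answer. There are exactly two possibilities.

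- All total search problems have polynomial-size circuits. Then serially decomposable domains can be learned with stretch 1.
- They do not. Then for no $\gamma>0$ can stretch $n^{1-\gamma}$ be achieved on reversible domains, or stretch $n^{1/2-\gamma}$ on totally decomposable domains.

If some total problem needs exponential-size circuits, even stretch $o(n)$ is impossible, so the macro-table bound is optimal up to a constant factor. We also treat domains that, like Rubik's Cube, are both reversible and totally decomposable.

The totally decomposable cases are the difficult ones. A feature there has only $O(\log n)$ bits, cannot see any other feature, and cannot punish a false move with a dead end. Yet every solvable combination of feature values must have a short solution.

## Previous Work

Macro-tables and serial decomposability are due to Korf [Korf 1985]. Their learnability is studied in [Tadepalli 1992; Tadepalli & Natarajan 1996]. Bylander determines the complexity of recognizing serial decomposability [Bylander 1992]. Compact, efficient universal plans do not exist for general planning domains unless the polynomial hierarchy collapses [Jonsson & Bäckström 1996]. That result does not apply here, because a macro-table is itself a compact and efficient solver.

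Finding shortest solutions is NP-hard for sliding-tile puzzles and for permutation groups [Ratner & Warmuth 1986; Even & Goldreich 1981]. The closest work to ours concerns the decoding of linear codes, which can be viewed as solving commutative permutation puzzles. Decoding remains hard after unlimited preprocessing [Bruck & Naor 1990], even approximately [Khot, Popat & Vishnoi 2012]. These results compare a solution with the optimum for the same problem, which may be much smaller than the diameter. The diameter of such a puzzle is the covering radius of the code, which is $\Pi_2$-hard to approximate within some constant factor [Guruswami, Micciancio & Regev 2005]. We know of no earlier polynomial lower bound on stretch for explicitly specified serially decomposable domains.

Total search problems were defined as a class in [Megiddo & Papadimitriou 1991]. Our constructions use several known tools:

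- the codes of [Parvaresh & Vardy 2005], in the form analyzed by [Guruswami, Umans & Vadhan 2009];
- the checking of a computation by many automata [Kozen 1977] and by fingerprints [Lipton 1990];
- quadratic arithmetic programs [Gennaro, Gentry, Parno & Raykova 2013];
- Maurey's sampling argument [Pisier 1981].

## Speedup Learning with Bounded Stretch

A *domain* has $n$ finite-valued features, a single goal state, and a set of operators. Every vector of feature values is a state. Each operator is a function from states to states, specified by a Boolean circuit. The *diameter* $d$ is the largest length of a shortest solution of a solvable state. A *meta-domain* is a set of domains. It is *bounded* if the number of values per feature and the size of the specification are at most a fixed polynomial in $n$. Logarithms are to base 2.

A domain is *serially decomposable* if its features can be ordered so that, under every operator, the new value of each feature depends only on that feature and the earlier ones. It is *totally decomposable* if the new value depends on that feature alone. It is *reversible* if every operator has an inverse among the operators.

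A meta-domain satisfies the *serial decomposability bias* if its domains are serially decomposable and operators take solvable states to solvable states. The second condition is automatic in reversible domains.

We add a length requirement to the definition of learning in [Tadepalli 1992].

**Definition 1** *A bounded meta-domain is* learnable with stretch $\sigma(n)$ *if there is an algorithm which, given a domain specification, parameters $\epsilon$ and $\delta$, and random problems from any distribution $P$ on solvable states, outputs a deterministic problem solver such that:*

1. *the number of examples, the space used by the learner (including its output), and the run time of the solver are polynomial in $n$, $d$, $1/\epsilon$ and $1/\delta$; and*
2. *with probability at least $1-\delta$, the solver finds solutions of length at most $\sigma(n)d$ on a set of problems of $P$-measure at least $1-\epsilon$.*

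Because learning time is unlimited, this is a statement about circuits.

**Lemma 2** *A bounded meta-domain is learnable with stretch $\sigma$ if and only if its domains have circuits of size polynomial in $n$ and $d$ that solve every solvable state in at most $\sigma(n)d$ steps.*

**Proof:** Suppose the circuits exist. The learner finds $d$ by exhaustive search, as the least number such that no state has a shortest solution of length $d+1$. It then tests every circuit within the size bound on every solvable state. Among the circuits that solve them all, it keeps one whose longest solution is shortest. This takes polynomial space.

Conversely, run a learner with $\epsilon=\delta=1/2$ on the uniform distribution over any nonempty set of solvable states. Some run outputs a solver, and hence a polynomial-size circuit, that meets the length bound on at least half of the set. Start with all solvable states and repeat on those that remain. After $O(n\log n)$ repetitions none remain. The final circuit runs all these solvers, simulates their answers, and returns the shortest correct one. •

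**Definition 3** *A* total problem *of size $N$ is a circuit $V(x,w)$, with $N$ inputs and gates in all, such that every* instance *$x\in\{0,1\}^m$ has a* witness *$w\in\{0,1\}^\ell$ with $V(x,w)=1$. A* witness circuit *maps every instance to one of its witnesses.*

We assume $m,\ell\ge1$. For example, $x$ may be an integer and $w$ its prime factorization.

## Reversible Domains

In this section we turn a total problem $V$ into a domain that has one expensive action. With the right witnesses, a single use of the action solves a problem. Without them, it must be used $t$ times, where $t$ is a parameter.

For bit strings $y$ and $z$ of equal length, define

$$U_z(y)_i=\begin{cases}y_i\oplus z_i&\text{if }y\text{ and }z\text{ agree before position }i,\\ y_i&\text{otherwise.}\end{cases}$$

A prefix of $U_z(y)$ is zero exactly when $y$ and $z$ agree on that prefix. Hence $U_z$ is a bijection with $U_z(z)=0$. Its inverse adds $z_i$ to bit $i$ exactly when all earlier bits are zero.

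Let $R$ be the least power of two that is at least $t(m+\ell)$. The domain $\mathrm{Rev}(V,t)$ has the following Boolean features, in order:

- a *clock* $c\in\mathbb Z_R$, low bit first;
- a *scratchpad* holding $t$ pairs $(z_i,w_i)\in\{0,1\}^m\times\{0,1\}^\ell$;
- a *payload* $y$, consisting of $t$ blocks of $m$ bits.

The scratchpad is *valid* if $V(z_i,w_i)=1$ for every $i$. We write $z=z_1\cdots z_t$. The goal is the all-zero state, and Table 1 lists the operators. The domain is reversible, and it is serially decomposable in the stated order.

| Operator | Effect |
|---|---|
| Flip$_j$ | If $c=0$, flip bit $j$ of the scratchpad. |
| Tick | If $c=0$ and the scratchpad is valid, set $y:=U_z(y)$. In every case, set $c:=c+1$. |
| Untick | The inverse of Tick. |

Table 1: The Operators of $\mathrm{Rev}(V,t)$

We also need an irreversible variant, $\mathrm{Fwd}(V,t)$, which uses fewer features. Its scratchpad is a single pair $(z,w)$, whose bits can be flipped at any time. There is no Untick. A Tick at clock value $i\in\{1,\ldots,t\}$ applies $U_z$ to block $i$, provided that $V(z,w)=1$ and all earlier blocks are zero. Other Ticks only advance the clock. This domain is serially decomposable in the same order.

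In either domain, let $s_x$ be the state with zero clock, zero scratchpad, and every payload block equal to $x$.

### Example: Three Blocks

Let $m=2$, $t=3$ and $x=10$. In $\mathrm{Rev}(V,3)$, a solver that knows a witness for $x$ loads $z=10\,10\,10$ and clears the payload in one turn of the clock. A solver that knows witnesses only for the other three instances can load $11\,00\,00$, $01\,11\,00$, $00\,01\,11$ and $00\,00\,01$ in successive turns. The payload then passes through

$$10\,10\,10\ \to\ 01\,10\,10\ \to\ 00\,01\,10\ \to\ 00\,00\,01\ \to\ 00\,00\,00.$$

The first untouched block shields all the blocks after it. •

**Lemma 4** *In both $\mathrm{Rev}(V,t)$ and $\mathrm{Fwd}(V,t)$, every state is solvable and $d\le4R$. If $x\ne0$, every solution of $s_x$ shorter than $tR$ at some point places a witness for $x$ on the scratchpad.*

**Proof:** From any state, at most $R$ Ticks bring the clock to zero. One more turn clears the payload, if each block is loaded on the scratchpad together with a witness for it. In Rev this is done before the turn, and in Fwd it is done block by block. Loading takes at most $R$ Flips, and so does clearing the scratchpad afterwards. Hence $d\le4R$.

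Now consider a solution of $s_x$ that never places a witness for $x$ on the scratchpad. We claim that when the clock is zero and $r$ full turns have been made, blocks $r+1,\ldots,t$ still equal $x$.

In Rev, the scratchpad is fixed between consecutive visits to $c=0$. An excursion that returns without going around the clock therefore leaves the payload unchanged. A full turn, in either direction, takes at least $R$ steps and applies $U_z^{\pm1}$ if the scratchpad is valid. In that case block $r+1$, which equals $x$, differs both from $z_{r+1}$ and from zero. So neither $U_z$ nor its inverse changes any later block.

In Fwd, a turn acts on block $r+1$ at most once, and with $z\ne x$. That block remains nonzero, so no later block changes.

This proves the claim by induction. The last block must change, so the solution makes at least $t$ turns. •

## Totally Decomposable Domains

The previous construction lets the payload read the scratchpad. We now remove all communication between features. The operator sequence will spell out a proof, and each feature will check the proof for itself. A false proof will convince only a few features. A true proof that helps many features will have to contain a witness.

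Fix an integer $s\ge2$. Let $V$ be a total problem of sufficiently large size $N$, and put

$$a=N^{2c},\qquad B=a^s-1,\qquad n=B^2,$$

where $c\ge1$ is an absolute integer constant fixed below. The $n$ features form $B$ groups of $B$ features each. Let $F$ be a field of prime order between $n$ and $2n$, and choose distinct $\alpha_1,\ldots,\alpha_n\in F$. Let $F'=F[X]/(E)$, where $E$ is irreducible of degree $m$. We regard an instance $x\in\{0,1\}^m$ as a polynomial of degree less than $m$, and so as an element of $F'$.

**The encoding.** Let $x_i(X)=x(X)^{a^i}\bmod E$. The Parvaresh–Vardy encoding of $x$ assigns to feature $j$ the vector

$$\mathrm{Enc}_j(x)=\big(x_0(\alpha_j),\ldots,x_{s-1}(\alpha_j)\big)\in F^s.$$

For a polynomial $Q(Y)=\sum_{e=0}^{B}q_eY^e$ over $F$, put

$$\widehat Q(Y_0,\ldots,Y_{s-1})=\sum_{e=0}^B q_e\,Y_0^{e_0}\cdots Y_{s-1}^{e_{s-1}},$$

where $e=\sum_i e_ia^i$ is the base-$a$ expansion of $e$.

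**Lemma 5** *(a) Any $B$ or fewer vectors in $F^s$ are zeros of $\widehat Q$ for some nonzero $Q$. (b) If $\widehat Q(\mathrm{Enc}_j(x))=0$ for at least $sam$ indices $j$, then $Q(x)=0$ in $F'$.*

**Proof:** Part (a) imposes at most $B$ homogeneous linear equations on $B+1$ coefficients. In part (b), the polynomial $\widehat Q(x_0(X),\ldots,x_{s-1}(X))$ has degree less than $sam$ and has at least $sam$ roots. It is therefore zero, and its residue modulo $E$ is $Q(x)$. •

**Certificates.** A *certificate* consists of a nonzero $Q$ of degree at most $B$, the list of all its roots in $F'$, and a witness for each root that is an instance of $V$. Since $V$ is total, every such $Q$ has a certificate.

The list is correct exactly when the product of $Y-f$ over its entries $f$ equals the monic gcd of $Q$ and $Y^{|F'|}-Y$. This gcd can be computed by repeated squaring modulo $Q$ and Euclid's algorithm, storing a constant number of polynomials of degree $O(B)$. Hence a fixed one-tape Turing machine, given $V$ and the parameters above, checks a certificate in polynomial time on a tape of length

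$$\Lambda\le B(N\log n)^c.$$

This defines $c$. For large $N$ we have $\log n\le N$, and so $\Lambda\le Ba$.

We pad certificates to a fixed length, with the coefficients of $Q$ at fixed positions, and we pad computations to a fixed duration. A *tableau* is a sequence of rows of $\Lambda$ symbols, one row per time step, over the usual constant-size alphabet of machine configurations. We identify these symbols with distinct elements of $F$. Each symbol of the successor of a row is a function of three adjacent symbols of that row. A tableau is *honest* if it is an accepting computation of the checker. The *fingerprint* of a row $C$ at $\alpha\in F$ is $\sum_{i<\Lambda}C_i\alpha^i$.

**The domain.** The operators of $\mathrm{Tot}(V,s)$ are the symbols of the tableau alphabet. A *round* is a sequence of $B$ tableaux, one for each group. Let $R$ be its length.

The value of feature $j$ consists of a position in $\mathbb Z_R$, a payload $y_j\in F^s\cup\{\bot\}$, and some working registers. Every operator advances the position by one. The feature is a finite automaton that executes the procedure in Table 2 as it reads the operators.

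```
Procedure Check-Round (Feature j)
For each of the B tableaux
  Check that the first row is an initial configuration
    of the checker, on some string of certificate length;
  Check that the last row is accepting;
  For each two consecutive rows C, C'
    Check that C' and the successor of C
      have the same fingerprint at alpha_j;
  If this tableau belongs to the group of j
      and y_j is not erased
    Then check that Q^(y_j) = 0, where Q is
      read from the first row;
If all checks passed Then erase y_j;
Reset the working registers;
```

Table 2: The Behavior of One Feature During a Round

Here `Q^` denotes $\widehat Q$, and erasing sets $y_j$ to $\bot$. The position tells the automaton which cell, row and tableau it is reading. Fingerprints and the sum $\widehat Q(y_j)$ are accumulated from left to right, so a constant number of registers over $F$ suffice. For fixed $s$, each feature thus has polynomially many values, and each operator is a list of $n$ polynomial-size tables. The domain is totally decomposable.

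In the goal state, all positions are zero, all payloads are erased, and all registers are reset. Let $s_x$ differ from the goal only in having $y_j=\mathrm{Enc}_j(x)$ for every $j$.

**Lemma 6** *In $\mathrm{Tot}(V,s)$, operators preserve solvability and $d\le2R$. Every solution of $s_x$ shorter than $\frac12n^{1/2-1/s}R$ contains a witness for $x$ in the first row of one of its tableaux.*

**Proof:** A state with two unequal positions is unsolvable. From any other state, at most $R$ arbitrary steps finish the round and reset the registers. For each group, Lemma 5(a) now gives a nonzero $Q$ such that $\widehat Q$ vanishes on all the unerased payloads of that group. A round of honest tableaux for these polynomials reaches the goal. So the solvable states are those whose positions are all equal. Operators preserve this property, and $d\le2R$.

A solution of $s_x$ consists of whole rounds, and each payload equals $\mathrm{Enc}_j(x)$ until it is erased. Consider a round in which no first row contains a witness for $x$.

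Suppose that some tableau is not honest. If its first or last row fails the corresponding check, every feature rejects. Otherwise some row differs from the successor of the preceding row. Two distinct rows have equal fingerprints at fewer than $\Lambda$ points, so fewer than $\Lambda\le Ba$ payloads are erased.

Suppose instead that all tableaux are honest. Then $x$ is a root of none of their polynomials, since a certificate would otherwise contain a witness for $x$. By Lemma 5(b), fewer than $sam\le a^2$ payloads are erased in each group.

In both cases the round erases fewer than $Ba^2$ payloads. A solution without a witness therefore has more than $B/a^2$ rounds. Since $a^2\le(2B)^{2/s}\le2n^{1/s}$, this number is at least $\frac12n^{1/2-1/s}$. •

## When the Macro-table Can Be Beaten

We can now state and prove our main result.

**Theorem 7** *The following are equivalent.*

*(a) Total problems of size $N$ have witness circuits of size $N^{O(1)}$.*

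*(b) Every bounded meta-domain that satisfies the serial decomposability bias is learnable with stretch 1.*

*(c) For some $0<\gamma<1$, every bounded meta-domain of reversible, serially decomposable domains with Boolean features is learnable with stretch $n^{1-\gamma}$.*

*(d) For some $0<\gamma<1/2$, every bounded meta-domain of totally decomposable domains that satisfies the bias is learnable with stretch $n^{1/2-\gamma}$.*

**Proof:** Assume (a), and consider a domain that satisfies the bias. Following Korf, for each feature $i$ and value $v$, choose a solvable state in which feature $i$ equals $v$ and all earlier features have their goal values, if there is one. Store a shortest solution of that state as a macro. By serial decomposability, the macro brings the first $i$ features to their goal values from any state that agrees with the chosen one on those features. Since operators preserve solvability, applying one macro per feature solves every solvable state.

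The resulting table has size polynomial in $n$ and $d$, and it reaches the goal exactly on the solvable states. Let $V(x,w)$ accept if $x$ does not encode a state solved by the table, or if $w$ encodes a solution of $x$ of length at most $d$. This is a total problem of polynomial size. Its witness circuit is a solver of stretch 1, and Lemma 2 gives (b).

Clearly (b) implies (c) and (d).

Assume (c). For each total problem $V$ of size $N$, take $\mathrm{Rev}(V,t)$ with $t=(16N)^{\lceil1/\gamma\rceil}$. This domain has $t\le n\le4tN$ features, and these domains form a bounded meta-domain. Moreover,

$$n^{1-\gamma}d<4N\,t^{1-\gamma}\cdot4R\le tR.$$

By Lemma 2, a circuit of size $N^{O(1)}$ solves every $s_x$ in fewer than $tR$ steps. By Lemma 4, simulating the solution and testing the scratchpad at each step yields a witness for every $x\ne0$. A witness for $0$ is built into the circuit. This proves (a).

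Assume (d), and fix $s\ge2/\gamma$. The domains $\mathrm{Tot}(V,s)$ form a bounded meta-domain that satisfies the bias. For large $N$ we have $n^{1/2-\gamma}d<\frac12n^{1/2-1/s}R$. Lemmas 2 and 6 then give witness circuits of size $N^{O(1)}$ in the same way. •

In particular, a learner satisfying (c) or (d) would give polynomial-size circuits for factoring.

We next consider arbitrarily small improvements in the growth rate of the stretch. A total problem of size $N$ with instances of $O(\log N)$ bits always has a polynomial-size witness circuit, namely a look-up table. The macro-table can be improved exactly when this look-up table can.

**Theorem 8** *The following are equivalent.*

*(a) For some function $\mu$ with $\mu(N)/\log N\to\infty$, total problems of size $N$ and instance length at most $\mu(N)$ have witness circuits of size $N^{O(1)}$.*

*(b) Every bounded meta-domain of serially decomposable domains without unsolvable states is learnable with stretch $o(n)$.*

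**Proof:** Assume (a). Divide the ordered features into consecutive groups of at most $b$. For each group, consider the following total problem. An instance is an assignment $v$ to the group. A witness is a solution, of length at most $d$, of the state obtained by writing $v$ into the goal state. For a string that encodes no assignment, every witness is accepted.

After padding, this problem has size $N\ge n$, polynomial in $n$ and $d$. Its instances have $O(b\log n)$ bits, which is at most $\mu(N)$ if $b=b(n)$ tends to infinity slowly enough. By serial decomposability, its witness circuit serves as one macro-table column for the whole group. Using these columns in order gives stretch $\lceil n/b\rceil=o(n)$, and Lemma 2 gives (b).

Assume (b). For each total problem $V$ of size $N$ and instance length $m$, take $\mathrm{Fwd}(V,t)$ with $t=\lceil(N\log N)/m\rceil$. Its states have $\Theta(N\log N)$ bits. Pack consecutive bits into features of $\lceil\log N\rceil$ bits each. This preserves serial decomposability and gives a bounded meta-domain with $n=\Theta(N)$.

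The stretch of its learner is at most some function $\sigma^*(N)=o(N)$, which we take to be at least 1. Put $\mu(N)=N\log N/(5\sigma^*(N))$, so that $\mu(N)/\log N\to\infty$. If $m\le\mu(N)$, then $t\ge5\sigma^*(N)$ and hence $\sigma^*(N)d<tR$. Lemmas 2 and 4 give a witness circuit of size $N^{O(1)}$. •

Condition (a) fails if some family of total problems of size $m^{O(1)}$ needs witness circuits of size $2^{\Omega(m)}$. To see this, pad the problems to size $2^{\theta m}$. Condition (a) would give circuits of size $2^{O(\theta m)}$ for every fixed $\theta>0$. If such a family exists, then, no learner for the class in [Tadepalli 1992] has stretch $o(n)$.

## Permutation Puzzles

A *permutation puzzle* is a domain that is both reversible and totally decomposable. The construction of Table 2 depends on erasing, so it does not apply. We use a different construction and a stronger assumption, which is a version of the incompressible problems of [Bitansky & Lin 2018].

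**Definition 9** *Let $c\ge1$. For all large $m$, let $W_m\subseteq\{0,1\}^{\ell(m)}$ have at least $2^m$ members and be recognized by a circuit of size at most $m^c$. The family is* incompressible *if for every polynomial $S$ there is a polynomial $K$ with the following property. No randomized polynomial-time algorithm with $S(m)$ bits of advice lists $K(m)$ distinct members of $W_m$ with probability at least $1/2$ for all large $m$.*

The run time of the algorithm may exceed $K(m)$. A keyless hash function from $2m$ bits to $m$ bits that is multi-collision resistant with a polynomial collision bound [Bitansky, Kalai & Paneth 2018] gives such a family: take its largest preimage.

**Parameters.** Convert the recognizing circuit to NAND gates and give each wire a variable. Over any field, the accepting computations are the solutions $u$ of a system of equations

$$L_i(u)M_i(u)=O_i(u),\qquad i=1,\ldots,B,$$

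where $L_i$, $M_i$ and $O_i$ are affine. The equations say that each input is Boolean, each gate is correct, and the output is 1. By adding trivial equations we may assume that $B=\Theta(m^c)$ and that there are at most $B$ variables.

Put $t=\lfloor m/\log^3m\rfloor$, and let $g$ be the least power of two with $tg\ge B^2$. There will be $n=tg=\Theta(B^2)$ features, in $t$ groups of $g$. Let $F$ be a field of prime order between $2n$ and $4n$, and choose distinct $\alpha_1,\ldots,\alpha_n\in F$.

**Selectors.** A subset of $\{0,1\}^\ell$ that shatters no $v+1$ coordinates has at most $(\ell+1)^v$ members [Sauer 1972]. For large $m$, therefore, there are $t\log(2g)$ coordinates on which $W_m$ takes every pattern. Give $\log(2g)$ of these to each group $k$. Let $e_k(u)$ be the linear form that reads those input wires as a binary number.

Fix a $g\times g$ Hadamard matrix, whose rows $h_1,\ldots,h_g\in\{\pm1\}^g$ are orthogonal. The numbers $0,\ldots,2g-1$ name the signed rows $\pm h_i$, and all other elements of $F$ name $h_1$. Thus every choice of one signed row per group is selected by some accepting computation.

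**Local tests.** Let $L_u$, $M_u$ and $O_u$ be the polynomials of degree less than $B$ whose values at $\alpha_i$ are $L_i(u)$, $M_i(u)$ and $O_i(u)$ for $i\le B$. Put $Z(X)=\prod_{i\le B}(X-\alpha_i)$. A *scratchpad* is a pair $(u,H)$, where $u$ is any assignment over $F$ and $H$ is a polynomial of degree less than $B$. Define

$$\Delta=L_uM_u-O_u-HZ.$$

The scratchpad is *valid* if $\Delta=0$. Some $H$ makes it valid exactly when $u$ is an accepting computation. For an invalid scratchpad, $\Delta$ has fewer than $2B$ roots.

**The puzzle.** Let $q=n^3$. Feature $j$, in group $k$, holds a payload $y_j\in\mathbb Z_q$ and a *view* in $F^5$. The scratchpad is not stored. It is represented by the views

$$\big(L_u(\alpha_j),\ M_u(\alpha_j),\ O_u(\alpha_j),\ H(\alpha_j),\ e_k(u)\big),$$

which are affine functions of it. A feature can compute $\Delta(\alpha_j)$ from its own view. The goal has zero payloads and the views of the zero scratchpad. There are three kinds of operators.

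- A *write* adds a field element to one coordinate of the scratchpad. This translates each view by a fixed vector.
- A *nudge* adds $\pm1$ to one payload.
- A *push* acts on every feature whose view gives $\Delta(\alpha_j)=0$. The feature adds to its payload its own entry of the signed row named in its view. The inverse push subtracts that entry.

Each operator permutes the values of each feature separately, and its inverse is an operator. So this is a permutation puzzle, and its specification has polynomial size.

**Theorem 10** *If an incompressible family with exponent $c$ exists, then there is a bounded meta-domain of permutation puzzles that is not learnable with stretch $n^\gamma$ for any $\gamma<1/(4c)$.*

**Proof:** We first bound the diameter. In a solvable state, the views come from some scratchpad, which can be changed to any other by at most $2B$ writes. Regard the payloads of one group as a vector $y\in[0,q)^g$, and write $y=\sum_i\lambda_ih_i$ over the reals. Then $\sum_i\lambda_i^2\le q^2$, so $\sum_i|\lambda_i|\le q\sqrt g$.

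We make $\lceil q\sqrt g\rceil$ pushes. This group selects $-\mathrm{sign}(\lambda_i)h_i$ for $\lfloor|\lambda_i|\rfloor$ consecutive pushes, for each $i$ in turn. It selects $h_1$ for the first half of the remaining pushes and $-h_1$ for the second half. All groups can follow their schedules simultaneously, because every joint selection has a valid scratchpad.

The scratchpad is set at most $t(g+2)+1$ times, including a final return to zero. Afterwards each payload needs at most $g+1$ nudges. Hence, for large $m$,

$$d\le q\sqrt g+O(n^2)\le2q\sqrt g.$$

Suppose that these puzzles are learnable with stretch $n^\gamma$. Since $n=\Theta(m^{2c})$ and $2c\gamma<1/2$, we have $n^\gamma\le\sqrt t/\log m$ for large $m$. By Lemma 2, a circuit of size $m^{O(1)}$ solves every solvable state in at most

$$T=2q\sqrt n/\log m$$

steps. For $y\in\mathbb Z_q^n$, let $s_y$ have payloads $y$ and the views of the zero scratchpad. The scratchpad can be tracked along any solution of $s_y$ by adding up the writes.

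Fix a polynomial $K$ and a set $A\subseteq W_m$ with $|A|<K(m)$. Call $y$ *covered* if $s_y$ has a solution of length at most $T$ in which the input wires spell a member of $A$ at every push made with a valid scratchpad. We claim that only a fraction $2^{-\Omega(n)}$ of all $y$ are covered.

Add up, over the integers, the changes to the payload along such a solution. The sum is congruent to $-y$ modulo $q$. Nudges, and pushes with invalid scratchpads, each change fewer than $2B$ coordinates by one. Since $B\le\sqrt n$, their total has $\ell_1$-norm at most $2BT\le4qn/\log m$.

The remaining pushes sum to $T$ times a convex combination of at most $2K(m)+1$ vectors in $\{0,\pm1\}^n$. These vectors include zero and depend only on $A$. The mean of $r$ independent samples from the combination has expected squared Euclidean error at most $n/r$. So $T$ times the mean of some $r$-tuple is within $\ell_1$-distance $Tn/\sqrt r$ of the sum. Take

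$$r=\lceil(100T/q)^2\rceil=O(n/\log^2m).$$

This distance is then at most $qn/100$, and the number of $r$-tuples is at most $(2K(m)+1)^r=2^{o(n)}$.

Consequently, every covered $y$ is within $\ell_1$-distance $qn/50$, modulo $q$, of one of $2^{o(n)}$ fixed centers. At least half of its coordinates are then within $q/25$ of that center. For a uniformly random $y$ and a fixed center, this has probability at most $2^n10^{-n/2}$. A union bound over the centers proves the claim.

Now draw $y$ uniformly, run the solver on $s_y$, and collect the members of $W_m$ that appear in valid scratchpads. By the claim, while fewer than $K(m)$ members have been collected, each trial adds a new one except with probability $2^{-\Omega(n)}$. Thus $K(m)$ trials list $K(m)$ members with probability tending to 1.

This algorithm runs in polynomial time. Its advice consists of the solver and the description of the construction, and the length of the advice is a polynomial that does not depend on $K$. This contradicts incompressibility. •

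## Discussion

Serial decomposability plays two roles in Theorem 7. It supplies a solver of stretch $n$. It also makes solvability easy to decide, and this is what turns the search for a solution of length $d$ into a total problem. Our constructions show that decomposability makes the resulting problems no easier than total problems in general.

The lower bounds use only the size and speed of the learned solver. They therefore apply to batch and sequential learners alike, and to learners that have a teacher, know the feature ordering, or inspect the code of the operators. They are conditional, and Theorem 7 shows that this is unavoidable at present: an unconditional version would prove that NP has no polynomial-size circuits. They concern worst-case domains, and say nothing about Eight Puzzle or Rubik's Cube in particular.

Two gaps remain. For totally decomposable domains, we have not located the best stretch between $n^{1/2-\gamma}$ and $n$. For permutation puzzles, our exponent is below $1/4$, and we do not know whether the hardness of total search is enough to replace incompressibility.

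## Conclusions

We asked whether unlimited learning time can buy shorter solutions than those of a macro-table. Any improvement in the exponent of the factor $n$ would remove the factor altogether, and is equivalent to the existence of small circuits for all total search problems. If some total problem is exponentially hard, the factor $n$ is optimal up to a constant. Under the stated assumptions, a polynomial loss persists when the features evolve independently, and even when every move can also be undone.

## References

Bitansky, N., Kalai, Y. T., and Paneth, O. Multi-collision resistance: A paradigm for keyless hash functions. In *Proceedings of STOC*, 2018.

Bitansky, N. and Lin, H. One-message zero knowledge and non-malleable commitments. In *Proceedings of TCC*, 2018.

Bruck, J. and Naor, M. The hardness of decoding linear codes with preprocessing. *IEEE Transactions on Information Theory*, 36, 1990.

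Bylander, T. Complexity results for serial decomposability. In *Proceedings of AAAI-92*, 1992.

Even, S. and Goldreich, O. The minimum-length generator sequence problem is NP-hard. *Journal of Algorithms*, 2, 1981.

Gennaro, R., Gentry, C., Parno, B., and Raykova, M. Quadratic span programs and succinct NIZKs without PCPs. In *Proceedings of EUROCRYPT*, 2013.

Guruswami, V., Micciancio, D., and Regev, O. The complexity of the covering radius problem. *Computational Complexity*, 14, 2005.

Guruswami, V., Umans, C., and Vadhan, S. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56, 2009.

Jonsson, P. and Bäckström, C. On the size of reactive plans. In *Proceedings of AAAI-96*, 1996.

Khot, S., Popat, P., and Vishnoi, N. $2^{\log^{1-\epsilon}n}$ hardness for the closest vector problem with preprocessing. In *Proceedings of STOC*, 2012.

Korf, R. Macro-operators: A weak method for learning. *Artificial Intelligence*, 26, 1985.

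Kozen, D. Lower bounds for natural proof systems. In *Proceedings of FOCS*, 1977.

Lipton, R. Efficient checking of computations. In *Proceedings of STACS*, 1990.

Megiddo, N. and Papadimitriou, C. On total functions, existence theorems and computational complexity. *Theoretical Computer Science*, 81, 1991.

Parvaresh, F. and Vardy, A. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. In *Proceedings of FOCS*, 2005.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

Ratner, D. and Warmuth, M. Finding a shortest solution for the N × N extension of the 15-puzzle is intractable. In *Proceedings of AAAI-86*, 1986.

Sauer, N. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 1972.

Tadepalli, P. A theory of unsupervised speedup learning. In *Proceedings of AAAI-92*, 1992.

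Tadepalli, P. and Natarajan, B. A formal framework for speedup learning from problems and solutions. *Journal of Artificial Intelligence Research*, 4, 1996.
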